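\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hw}{\hat w}
\newcommand{\Et}{E_{\mathrm{test}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Adversarial Prompts Cause Model Collapse?\\ A Sharp Factor of Two for Autoregressive Softmax Models\\ Trained on Accumulated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is retrained on its own outputs, its users decide what those outputs are about. Gerstgrasser et al.\ proved that accumulating real and synthetic data keeps the test error of linear regression within a factor $\pi^2/6$ of its initial value, provided that every generation labels the same covariates. Existing extensions to likelihood models prescribe how the covariates are drawn and restrict the number of generations. We ask what happens when an adversary chooses the prompts, and how many there are, at every generation. We study autoregressive softmax models with $d$ parameters and bounded features. We prove that, at every sample size and with probability $1-\delta$, all generations fit the real data to within $O(d\log(2+\rho^2d)+\log(1/\delta))$ nats of the optimum. Here $\rho$ measures the leverage of one response relative to the real data. Neither the number of generations nor the amount of synthetic data enters the bound. As the real sample grows, the worst-case test error over all prompt strategies and all generations is asymptotically exactly twice that of the first model. The logarithm in the first bound is necessary: with unbounded features, one prompt per generation can cause model collapse even though all data are kept.
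\end{abstract}

\section{Introduction}

Text written by language models now enters the corpora on which their successors are trained. If each model sees only the output of the previous one, errors compound, a phenomenon called \emph{model collapse} \citep{shumailov,dohmatob}. \citet{gerstgrasser} showed that keeping all earlier data changes the outcome. Their main theorem concerns least squares with $T$ real Gaussian samples in $d$ dimensions and noise variance $\sigma^2$. If each generation relabels the original design matrix and adds the result to the pool, the $n$th model satisfies
\begin{equation}\label{eq:source}
\Et(\hw_n)=\frac{\sigma^2d}{T-d-1}\sum_{i=1}^n\frac1{i^2}\le\frac{\pi^2}6\,\Et(\hw_1).
\end{equation}

Later work carried this conclusion to likelihood models. \citet{dey} obtained the same constant for generalized linear models with i.i.d.\ covariates, with $n$ fixed and $T\to\infty$. \citet{barzilai} gave finite-sample bounds for smooth families when $T$ is at least polylogarithmic in $n$. \citet{jin} treated Bradley--Terry models on random comparison graphs for polynomially many generations. In all of these analyses, each synthetic batch carries about the same Fisher information as the real one.

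A deployed model does not work this way. It answers the prompts it receives, and these may react to its earlier answers. One topic may receive a billion prompts while another receives none. Moreover, an autoregressive model writes most of its own contexts.

We therefore let an adversary, who knows the true parameter and the whole history, choose every batch of prompts. For linear regression this case reduces to a short calculation (Sec.~\ref{sec:linear}). Our contribution is the case of autoregressive softmax models (Sec.~\ref{sec:softmax}), where the fitted parameters have no closed form and are not a martingale. We show that collapse is avoided at every sample size and over infinitely many generations (Theorem~\ref{thm:global}). We show that the constant corresponding to $\pi^2/6$ is exactly $2$ (Theorem~\ref{thm:two} and Corollary~\ref{cor:test}). Finally, we show that the assumption of bounded features cannot be dropped (Theorem~\ref{thm:lower}).

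\section{Accumulating Data Withstands Adversarial Covariates in Linear Models}
\label{sec:linear}

We first recall where the factor $2$ comes from. The calculation is the standard variance recursion for recursive least squares, and we claim no novelty for it.

Let the real design $X_1$ have $T\ge d+2$ independent $\mathcal N(0,\Sigma)$ rows. For $i\ge2$, let $X_i$ be any matrix chosen from the past, and label it by $X_i\hw_{i-1}+E_i$ with fresh noise $E_i\sim\mathcal N(0,\sigma^2I)$. Put $C_i=X_i^\top X_i$ and $\Omega_i=C_1+\dots+C_i$. The normal equations give the martingale increments $\hw_i-\hw_{i-1}=\Omega_i^{-1}X_i^\top E_i$. Also,
\[
\Omega_{i-1}^{-1}-\Omega_i^{-1}=\Omega_i^{-1}(C_i+C_i\Omega_{i-1}^{-1}C_i)\Omega_i^{-1}\succeq\Omega_i^{-1}C_i\Omega_i^{-1}.
\]
The sum of the variances therefore telescopes:
\[
\Et(\hw_n)=\sigma^2\sum_{i=1}^n\E\operatorname{tr}(\Sigma\,\Omega_i^{-1}C_i\Omega_i^{-1})\le2\sigma^2\,\E\operatorname{tr}(\Sigma\,\Omega_1^{-1})=2\,\Et(\hw_1).
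\]
When $X_i=X_1$ for all $i$, the first equality is \eqref{eq:source}. The argument needs unbiased increments and a Hessian that does not depend on the parameter. Softmax models have neither.

\section{Accumulating Data Withstands Adversarial Prompts in Autoregressive Softmax Models}
\label{sec:softmax}

\subsection{Notation and Preliminaries}

We write $|v|$ for the Euclidean norm and $|v|_A^2=v^\top Av$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Model.}
A response to a prompt $x$ is a sequence $y=(y_1,\dots,y_K)$ of tokens. Each context $s=(x,y_{<i})$ has a finite set of next tokens $a$, with positive base weights $\pi_s(a)$ and features $\phi_s(a)\in\R^d$. For $w\in\R^d$, let
\[
p_w(a\mid s)\propto\pi_s(a)\,e^{\ip{w}{\phi_s(a)}},\qquad P_w(y\mid x)=\prod_{i=1}^Kp_w(y_i\mid x,y_{<i}).
\]
The features may depend on the context in any way. This covers a language model in which the last layer is trained. The case $K=1$ covers logistic regression, multinomial regression and Bradley--Terry models.

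\paragraph{Real and Synthetic Data.}
Batch $1$ consists of $T$ real prompt--response pairs. For batch $n$, define
\[
\ell_n(w)=-\sum_{(x,y)\in\text{batch }n}\log P_w(y\mid x),\qquad L_n(w)=\frac\lambda2|w|^2+\sum_{m=1}^n\ell_m(w),
\]
with a fixed $\lambda\ge0$. The $n$th model is $\hw_n=\arg\min L_n$. For $n\ge2$, batch $n$ is produced as follows.
\begin{itemize}
\item A \emph{prompt strategy} selects a finite list of prompts, of any length, from a permitted set that includes the real prompts. The selection may depend measurably on the whole past and on independent randomness.
\item Each selected prompt $x$ receives an independent response from $P_{\hw_{n-1}}(\cdot\mid x)$.
\end{itemize}
We assume that $L_1$ has a unique minimizer, which is automatic if $\lambda>0$. Then $L_1$ is coercive and has a positive definite Hessian, and so does every $L_n$.

\paragraph{Leverage.}
Let
\[
H=\nabla^2L_1(\hw_1),\qquad\rho=K\sup_{s,a,a'}|\phi_s(a)-\phi_s(a')|_{H^{-1}},
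\]
where $s$ ranges over the contexts of permitted prompts. We assume $0<\rho<\infty$. If the features in each context have Euclidean diameter at most $R$, then $\rho^2\le K^2R^2/\lambda_{\min}(H)$. For a fixed model with nonsingular Fisher information, this is of order $1/T$.

\paragraph{Test Error.}
Write $F_n=L_n-\min L_n$. Thus $F_1(\hw_n)$ is the total excess loss of the $n$th model on the real data. When the real pairs have prompt distribution $\nu$ and responses drawn from $P_{w^*}$, we also use the excess cross entropy
\[
\mathcal R(w)=\E_{x\sim\nu}\KL\big(P_{w^*}(\cdot\mid x)\,\|\,P_w(\cdot\mid x)\big),\qquad\Et(\hw_n)=\E\,\mathcal R(\hw_n).
\]
Following \citet{gerstgrasser}, model collapse means that the test error diverges with $n$.

\subsection{Sharp Error Bounds Under Arbitrary Prompts}

In the first two theorems the real data are fixed and arbitrary. They need not come from the model. Proofs are in App.~\ref{app:proofs}.

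\begin{theorem}\label{thm:global}
For every prompt strategy and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{n\ge1}F_1(\hw_n)\le C\Big(d\log(2+\rho^2d)+\log\frac1\delta\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:two}
If $\rho^2d\le c$, then for every prompt strategy, every $n\ge1$ and every $w^*\in\R^d$,
\[
\E\,|\hw_n-w^*|_H^2\le\big(1+C(\rho^2d)^{1/5}\big)\big(|\hw_1-w^*|_H^2+d\big).
\]
\end{theorem}

In a well-specified model, $|\hw_1-w^*|_H^2$ has mean close to $d$. All later generations together therefore add at most as much error as the real sample did.

\begin{corollary}\label{cor:test}
Fix $\lambda>0$ and a model whose features have diameter at most $R<\infty$ in every permitted context. Let the real pairs be i.i.d., with $x\sim\nu$ and $y\sim P_{w^*}(\cdot\mid x)$.
\begin{enumerate}
\item[(a)] For every $T\ge1$, $\ \sup_{\mathrm{strategies}}\E\sup_n\mathcal R(\hw_n)<\infty$.
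\item[(b)] If $I_*=\nabla^2\mathcal R(w^*)$ is positive definite, then $\Et(\hw_1)\sim d/(2T)$ as $T\to\infty$, and
\[
\lim_{T\to\infty}\ \sup_{\mathrm{strategies}}\ \sup_{n\ge1}\ \frac{\Et(\hw_n)}{\Et(\hw_1)}=2.
\]
\end{enumerate}
\end{corollary}

The difficulty is that the adversary can make the loss arbitrarily steep in some directions while leaving it flat in others. A covering argument that resolves the steep directions pays the logarithm of the size of the pool. To avoid this cost, we compare the learner with an auxiliary learner that sees the same data but is pulled toward a fixed point by a quadratic penalty of strength $\kappa$. In steep directions the two learners gain almost the same amount from refitting, and these gains cancel. What remains at strength $\kappa$ is a small multiple of what the same comparison controls at strengths $2\kappa,4\kappa,\dots$. A downward induction on $\kappa$ then removes all dependence on the pool.

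\subsection{Unbounded Features Restore Model Collapse}

The linear calculation needs no bound on the covariates. Softmax models do need one, and the logarithm in Theorem~\ref{thm:global} is the correct price. Take $K=1$, $\lambda=1$, $w^*=0$, and $d$ divisible by $4$. Let $\nu$ be uniform on $d$ binary prompts, the $j$th having equal base weights and features $\pm e_j/2$. Let the real data contain $T/d$ independent responses to each of these prompts.

\begin{theorem}\label{thm:lower}
In this example the following hold.
\begin{enumerate}
\item[(a)] If $\max(C,T)\le R\le e^{T/d}$, some strategy with feature diameter at most $R$ has
\[
\E F_1(\hw_2)\ge c\,d\log R,\qquad\Et(\hw_2)\ge c\,\frac{d\log R}T.
\]
\item[(b)] For every real sequence $(\alpha_n)$, some strategy with one prompt per generation, and no bound on the features, has $\Et(\hw_n)\ge\alpha_n$ for all $n\ge2$.
\end{enumerate}
\end{theorem}

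In part (a) we have $\rho^2d\le R^3$, so Theorem~\ref{thm:global} is tight there up to a constant. The construction is in App.~\ref{app:lower}.

\section{Discussion}

For autoregressive softmax models, the protection given by accumulating data does not depend on the synthetic prompts resembling the real ones. With bounded features it holds against every prompt strategy and for all generations. Asymptotically, handing the prompts to an adversary raises the constant only from $\pi^2/6$ to $2$. App.~\ref{app:prior} compares these results with earlier work.

Several questions remain. Our proofs use convexity, exact refitting and sampling at temperature one, so they do not cover networks whose features are trained. The prompts of a batch must be chosen before its responses are seen. Theorem~\ref{thm:two} requires $\rho^2d$ to be small, which means $T\gg d^2$ when $\rho^2\asymp d/T$. We do not know whether small $\rho$ suffices, and Theorem~\ref{thm:lower} does not show that the logarithm is needed in that intermediate range.

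\appendix

\section{Discussion of Prior and Related Work}
\label{app:prior}

\paragraph{Accumulating Data.}
The question and the bound \eqref{eq:source} are due to \citet{gerstgrasser}, who built on the regression framework of \citet{dohmatob}. \citet{ott} proves almost sure convergence for linear regression with cumulative data. The closest results to ours are the three extensions named in the introduction.

\citet{dey} allow a broad class of estimators and remark that the covariate law may vary between generations, but their limit keeps $n$ fixed. \citet{barzilai} bound the parameter error by $O(\sqrt{\log(d/\delta)/T})$ when $T\gtrsim(1+\log n)^2\log^2(dn/\delta)$, with constants that depend on smoothness and on a lower bound for the Fisher information. They do not assume convexity, so their class of models is not contained in ours. They also give examples of collapse under accumulation in irregular families, whereas Theorem~\ref{thm:lower} uses smooth convex losses. \citet{jin} obtain high-dimensional entrywise guarantees, which we do not address. Relative to these papers, the new points are adversarial prompts and batch sizes, an unlimited number of generations at a fixed sample size, and the sharp worst-case constant. Models with fresh real data or several learners are studied by \citet{hardt}, \citet{turgeman} and \citet{wu}.

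\paragraph{Adaptive Designs and Predictive Resampling.}
For adaptive designs with labels from the true parameter, the classical bound of \citet{lai} contains the logarithm of the largest eigenvalue of the Gram matrix. Theorem~\ref{thm:global} has no such term. Refitting to one's own samples is also the basis of martingale posteriors \citep{fong}. The parameter updates of \citet{fongyiu} and \citet{agnoletto} are martingales by construction, and the latter use recursive least squares, as in Sec.~\ref{sec:linear}. \citet{chardon} show that worst-case designs inflate the logistic likelihood ratio by a logarithm. That phenomenon suggested Theorem~\ref{thm:lower}, which concerns a different quantity, the displacement of the fit.

\paragraph{Borrowed Tools.}
We use the generalized self-concordance of logistic losses \citep{bach}, a comparison of Kullback--Leibler and Hellinger distances \citep{birge}, the classical square-root likelihood ratio argument (see \citealp{zhang}), and a martingale inequality of \citet{pinelis}. Comparing a learner with a regularized copy of itself is a familiar device in online learning.

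\section{Proofs of the Upper Bounds and the Sharp Constant}
\label{app:proofs}

\subsection{Lemmas}

Call an inner-product norm $\|\cdot\|$ \emph{admissible} if $|\ip v{\phi_s(a)-\phi_s(a')}|\le\|v\|/K$ for all $v,s,a,a'$. The norm $\rho|\cdot|_H$ is admissible. Throughout this subsection $\|\cdot\|$ is an admissible norm and $\|\cdot\|_*$ is its dual. We use only that the regularizer is a convex quadratic, so the lemmas remain valid after an affine change of parameters.

For probability vectors, let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}^2\le h^2\le\KL$. For $L=L_n$, put
\[
H_w=\nabla^2L(w),\qquad D(w;v)=L(w+v)-L(w)-\ip{\nabla L(w)}v,\qquad N_w(v)=\Big(\sum_s\E_wZ_s^4\Big)^{1/4}.
\]
Here $s$ runs, with multiplicity, over the contexts in batches $1,\dots,n$. The expectation $\E_w$ is over the next token under $p_w(\cdot\mid s)$, and $Z_s=\ip v{\phi_s-\E_w\phi_s}$. The function $N_w$ is a seminorm. Context $s$ contributes $\log\E_we^{Z_s}=\KL(p_w\|p_{w+v})$ to $D(w;v)$.

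\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] We have $e^{-\|v\|}H_w\preceq H_{w+v}\preceq e^{\|v\|}H_w$, and
\[
D(w;v)\ge\frac{|v|_{H_w}^2}{2+\|v\|},\qquad N_w(v)^2\le\|v\|\,|v|_{H_w}.
\]
\item[(b)] For each prompt, $\KL(P_w\|P_u)\le(2+\|u-w\|)\,h^2(P_w,P_u)$.
\item[(c)] If $\|v\|\le1$ and $A=D(w;u-w)$, then
\begin{align}
D(u;v)&\ge D(w;v)-3\sqrt A\,N_w(v)^2-9A\|v\|^2,\label{eq:base}\\
D(w;u+v-w)&\le5A+3|v|_{H_w}^2.\label{eq:triangle}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Moving from $w$ to $w+v$ multiplies each token probability by a factor in $[e^{-\|v\|},e^{\|v\|}]$. A variance is the least second moment about a constant, so the feature covariances change by at most the same factor. This gives the Hessian comparison. The bound on $D$ follows from Taylor's formula and $\int_0^1(1-\tau)e^{-\tau r}d\tau\ge1/(2+r)$. The bound on $N_w$ follows from $|Z_s|\le\|v\|$.

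(b) The ratio $\xi=P_w/P_u$ is at most $e^{\|u-w\|}$. Integrate the elementary inequality $\xi\log\xi-\xi+1\le(2+\log_+\xi)(\sqrt\xi-1)^2$ against $P_u$.

(c) Fix a context, and write $p=p_w$, $q=p_u$, $h=h(p,q)$, $Z=Z_s$ and $\mu=(\E_pZ^4)^{1/2}$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives, for every function $f$,
\begin{equation}\label{eq:change}
|\E_qf-\E_pf|\le2h(\E_pf^2)^{1/2}+h^2\max|f|.
\end{equation}
Let $\psi=e^Z-1-Z\in[0,Z^2]$ and $\theta=\E_qe^Z/\E_pe^Z-1$. The range of $Z$ has length at most $1$, so $\theta\ge e^{-1}-1$, and hence $\log(1+\theta)\ge\theta-\theta^2$. The context's contribution to $D(u;v)-D(w;v)$ is therefore
\[
\log(1+\theta)-\E_qZ\ge\frac{\E_q\psi-\E_p\psi-(\E_p\psi)(\E_qZ)}{1+\E_p\psi}-\theta^2.
\]
By \eqref{eq:change}, $|\E_q\psi-\E_p\psi|\le2h\mu+h^2\|v\|^2$. Also $\E_p\psi\le\mu$, and $\mathrm{TV}\le h$ gives $|\E_qZ|\le h$ and $|\theta|\le eh\|v\|$. The contribution is thus at least $-3h\mu-9h^2\|v\|^2$. Sum over contexts, using Cauchy--Schwarz and $\sum_sh^2\le A$. The regularizer cancels, and \eqref{eq:base} follows.

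Next apply \eqref{eq:change} to $f=e^Z-1$, which satisfies $|f|\le2|Z|$ and $\E_pf\le\E_pZ^2$:
\[
\KL(p\|p_{u+v})-\KL(p\|q)=\log\E_qe^Z\le\E_qf\le3\E_pZ^2+4h^2.
\]
Since $h^2\le\KL(p\|q)$, each context satisfies \eqref{eq:triangle}. So does the quadratic regularizer.
\end{proof}

For $f\ge0$ and $\kappa>0$, the Moreau envelope is
\[
f^\kappa(z)=\min_u\Big\{f(u)+\frac\kappa2\|u-z\|^2\Big\}.
\]
It is nondecreasing in $\kappa$ and at most $f(z)$. Directly from the definition,
\begin{equation}\label{eq:envelope}
f^{2\kappa}(z)\le2f^\kappa(z),\qquad f^\kappa(z)\le f^{2\kappa}(z')+\kappa\|z-z'\|^2.
\end{equation}
The next lemma bounds the error term in \eqref{eq:base} by envelopes with stronger penalties.

\begin{lemma}\label{lem:chain}
Let $F=F_n$ and suppose $F^\kappa(w)\le\kappa/2$. Put $S=\sum_{j\ge1}2^{-j/4}F^{2^j\kappa}(w)$. Then, for $\|v\|\le1$,
\[
\sqrt\kappa\,N_w(v)^2\le4\Big(F(w+v)+\frac\kappa2\|v\|^2\Big)+30S.
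\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $\Phi_j(v)=F(w+v)+2^{j-1}\kappa\|v\|^2$, with minimizer $v_j$ and minimum $q_j=F^{2^j\kappa}(w)$. Since $q_j\le2^jq_0$, every $v_j$ lies in the unit ball. Since $q_j\le F(w)$, we have $v_j\to0$. For $v$ in the unit ball, Lemma~\ref{lem:geometry}(a) and the AM--GM inequality give
\[
\Phi_j(v)-q_j\ge\frac1{2e}|v-v_j|_{H_w}^2+\frac{2^j\kappa}2\|v-v_j\|^2\ge\sqrt{2^j\kappa/e}\;N_w(v-v_j)^2.
\]
In particular $\sqrt\kappa N_w(v-v_0)^2\le\sqrt e\,\Phi_0(v)$. As $\Phi_{j-1}(v_j)\le q_j$, we also get $\sqrt\kappa N_w(v_j-v_{j-1})^2\le\sqrt{2e}\,2^{-j/2}q_j$. The triangle inequality and Cauchy--Schwarz now yield
\[
\sqrt\kappa N_w(v_0)^2\le\sqrt{2e}\Big(\sum_{j\ge1}2^{-j/4}\sqrt{q_j}\Big)^2\le13S.
\]
Finally, $N_w(v)^2\le2N_w(v-v_0)^2+2N_w(v_0)^2$.
\end{proof}

Call a sequence $(u_m)_{m\ge2}$ \emph{predictable} if $u_m$ is determined before the responses of batch $m$ are drawn. With $w=\hw_{m-1}$ and sums over the prompts of batch $m$, define
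\begin{align*}
J_m(u)&=\sum_x\KL\big(P_w(\cdot\mid x)\,\|\,P_u(\cdot\mid x)\big),&h_m^2&=\sum_xh^2\big(P_w(\cdot\mid x),P_{u_m}(\cdot\mid x)\big),\\
\Lambda_m&=e^{\ell_m(w)-\ell_m(u_m)},&\zeta_m&=\nabla\ell_m(u_m)-\nabla\ell_m(w)-\nabla J_m(u_m).
\end{align*}
The function $J_m$ is the conditional mean of $\ell_m(\cdot)-\ell_m(w)$. It is predictable, convex and nonnegative, and it vanishes at $w$. The likelihood ratio $\Lambda_m$ has conditional mean $1$.

\begin{lemma}\label{lem:prob}
Let $(u_m)$ be predictable and $1\le B\le\Gamma$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-B}$, $\ \sum_{m=2}^n(\log\Lambda_m+h_m^2)\le2B$ for all $n$.
\item[(b)] With probability at least $1-2e^{-B}$, $\ \sum_{m=2}^n\|\zeta_m\|_*^2\le9\Gamma B$ for all $n$ such that $\sum_{m=2}^nJ_m(u_m)\le\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditional mean of $\Lambda_m^{1/2}$ is $\prod_x(1-h^2/2)\le e^{-h_m^2/2}$. Apply Ville's maximal inequality to the nonnegative supermartingale $\prod_m(\Lambda_me^{h_m^2})^{1/2}$.

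(b) We use the Bernstein form of \citet[Theorem 3.4]{pinelis}. Let a martingale in a separable Hilbert space start at $0$, with increments of norm at most $b$ whose conditional second moments sum to at most $\Gamma$. Then its norm ever reaches $z$ with probability at most $2\exp(-z^2/(2\Gamma+2bz/3))$.

A response with contexts $s_1,\dots,s_K$ contributes $g-\E g$ to $\zeta_m$, where $g=\sum_i(\E_{u_m}\phi_{s_i}-\E_w\phi_{s_i})$ and $\E$ is over the response. Admissibility gives
\[
\|g\|_*\le\frac1K\sum_i\mathrm{TV}\big(p_w(\cdot\mid s_i),p_{u_m}(\cdot\mid s_i)\big)\le1.
\]
By the chain rule for $\KL$, it follows that $\E\|g\|_*^2\le\KL(P_w\|P_{u_m})$. Reveal the responses one at a time, and add $g-\E g$ to the $m$th coordinate of a vector in $\ell^2(\mathbb N;(\R^d,\|\cdot\|_*))$. Stop before the first batch that takes $\sum_mJ_m(u_m)$ above $\Gamma$, which is a predictable decision. Apply the inequality with $b=2$ and $z=3\sqrt{\Gamma B}$.
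\end{proof}

\begin{lemma}\label{lem:step}
Let $G(u)=\frac\kappa2\|u-z\|^2$, or let $G$ be linear and $\kappa=0$. Suppose that $u_m$ minimizes $F_{m-1}+J_m+G$, and that $u_m+v$ minimizes $F_m+G$, with $\|v\|\le1$. Put
\[
w=\hw_{m-1},\qquad W_m=\min(F_m+G),\qquad U_m=(F_{m-1}+G)(u_m)\ge W_{m-1}.
\]
With $D$ and $N_w$ formed from $L_m$, let $A_m=D(w;u_m-w)$. Then $A_m\le\ip{\zeta_m-\nabla G(u_m)}{u_m-w}$, and
\[
W_m\ge U_m-\log\Lambda_m+F_m(w+v)+\frac\kappa2\|v\|^2+\ip{\zeta_m}v-3\sqrt{A_m}N_w(v)^2-9A_m\|v\|^2.
\]
\end{lemma}

\begin{proof}
Since $\nabla F_m(w)=\nabla\ell_m(w)$, the first-order condition for $u_m$ reads
\[
\nabla(F_m+G)(u_m)=\nabla F_m(w)+\zeta_m.
\]
Convexity gives $A_m\le\ip{\nabla F_m(u_m)-\nabla F_m(w)}{u_m-w}$, which is the first claim. Next, $(F_m+G)(u_m)=U_m-\log\Lambda_m+F_m(w)$. Expanding $F_m+G$ about $u_m$ and $F_m$ about $w$ gives the identity
\[
W_m=U_m-\log\Lambda_m+F_m(w+v)+\frac\kappa2\|v\|^2+\ip{\zeta_m}v+D(u_m;v)-D(w;v).
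\]
Now apply \eqref{eq:base}.
\end{proof}

Both theorems rest on the following proposition, which we prove last. Define
\[
Q_n(\kappa)=\sum_{m=2}^nF_m^\kappa(\hw_{m-1}).
\]

\begin{proposition}\label{prop:core}
Suppose that the admissible norm satisfies $|v|_H^2\le d\|v\|^2$. Let $r\ge1$ and $t\ge0$. With probability at least $1-e^{-t}$, every $n$ with $\max_{m\le n}\|\hw_m-\hw_1\|\le r$ satisfies
\[
F_1(\hw_n)\le C(d\log(2r)+t),\qquad Q_n(2^kd)\le C(d\log(2r)+t+dk)\quad\text{for all }k\ge1.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:global}}

Take $\|v\|=\bar\rho|v|_H$ with $\bar\rho=\max(\rho,d^{-1/2})$, and let $t=\log(1/\delta)$. Put
\[
M_n=\max_{m\le n}F_1(\hw_m),\qquad\Delta_n=\max_{m\le n}|\hw_m-\hw_1|_H.
\]
Apply Proposition~\ref{prop:core} with $(r,t)$ replaced by $(2^i,t+i+1)$, for every $i\ge0$. With probability at least $1-e^{-t}$, we get $M_n\le C(d\log(2+\bar\rho\Delta_n)+t)$ for all $n$.

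Lemma~\ref{lem:geometry}(a), applied with the norm $\rho|\cdot|_H$, gives $\Delta_n^2\le(2+\rho\Delta_n)M_n$. Hence
\begin{equation}\label{eq:distance}
\Delta_n\le\rho M_n+\sqrt{2M_n}.
\end{equation}
It follows that $2+\bar\rho\Delta_n\le3+2\bar\rho^2M_n\le3(1+\rho^2d)(1+M_n/d)$. With $b=d\log(2+\rho^2d)+t$, we obtain
\[
M_n\le Cb+Cd\log(1+M_n/d)\le Cb+C\sqrt{dM_n}.
\]
So $M_n\le Cb$ for all $n$. \qed

\medskip
On the same event $d\log(2+\bar\rho\Delta_n)\le Cb$, so the proposition also gives
\begin{equation}\label{eq:Q}
\sum_{m\ge2}\min_v\big\{F_m(\hw_{m-1}+v)+2^{k-1}|v|_H^2\big\}\le C(b+dk)\qquad(k\ge1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:two}}

Change coordinates so that $\hw_1=0$ and $H=I$, and use the norm $\|v\|=\rho|v|$. Put
\[
\epsilon=\rho^2d,\qquad t=d\epsilon^{-1/15},\qquad\gamma=\rho\sqrt t=\epsilon^{7/15}.
\]
By the choice of $c$ in the theorem, $\gamma$ is as small as we need. Let $S_m$ be the sum $S$ of Lemma~\ref{lem:chain} for $F=F_m$, $w=\hw_{m-1}$ and $\kappa=\rho^{-2}$. By Theorem~\ref{thm:global}, \eqref{eq:distance} and \eqref{eq:Q}, there is an event $\mathcal G$ of probability at least $1-e^{-t}$ on which
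\[
\sup_m|\hw_m|\le C_1\sqrt t,\qquad\sum_{m\ge2}S_m\le C_1t.
\]
We claim that, for every $n$ and every $a\in\R^d$,
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip a{\hw_n}}\mathbf 1_{\mathcal G}\big]\le e^{|a|^2/2+C\gamma t}+3e^{-t}.
\end{equation}
This is immediate if $|a|>2C_1\sqrt t$, so assume $|a|\le2C_1\sqrt t$.

\paragraph{Step 1: a tilted learner.}
Let $G(u)=-\ip au$. By Lemma~\ref{lem:geometry}(a), $F_1$ is $1/e$-strongly convex on $\mathcal B=\{|u|\le\sqrt t/\gamma\}$. Hence so are $F_m$ and $F_{m-1}+J_m$. If the minimizer of one of these functions has norm at most $C_1\sqrt t$, then adding $G$ moves it by at most $e|a|$, and it stays in the interior of $\mathcal B$.

Let $u_m$ minimize $F_{m-1}+J_m+G$ when $|\hw_{m-1}|\le C_1\sqrt t$, and let $u_m=\hw_{m-1}$ otherwise. This sequence is predictable. On $\mathcal G$ all the minimizers just mentioned have norm $O(\sqrt t)$. Consequently Lemma~\ref{lem:step} applies at every step, and for some $C_2$ depending only on $C_1$,
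\[
|W_m|\le C_2t,\qquad J_m(u_m)\le\ip a{u_m-\hw_{m-1}}\le C_2t,\qquad J_m(u_m)\le3h_m^2.
\]
The last bound is Lemma~\ref{lem:geometry}(b). Set $B=(2C_1^2+1)t$ and $\Gamma=6B+(7C_2+3)t$. Let $\mathcal G_a$ be the event that both conclusions of Lemma~\ref{lem:prob} hold.

\paragraph{Step 2: a pathwise bound.}
Work on $\mathcal G\cap\mathcal G_a$, and let $n\ge1$ satisfy $\sum_{m=2}^nJ_m(u_m)\le\Gamma$. Then $\sum_{m=2}^n|\zeta_m|^2\le9\rho^2\Gamma B\le C\gamma^2t$. Fix $2\le m\le n$, with $w$ and $v$ as in Lemma~\ref{lem:step}. That lemma gives $A_m\le Ct$.

Let $v_0$ minimize $F_m(w+\cdot)+\frac12|\cdot|^2$, with value $q_0$. We have $q_0\le2S_m\le2C_1t$, so $w+v_0\in\mathcal B$ and $q_0\le\rho^{-2}/2$. Strong convexity gives
\[
|v|\le|w+v-\hw_m|+|\hw_m-w-v_0|+|v_0|\le\sqrt{2eF_m(w+v)}+\sqrt{2eq_0}+\sqrt{2q_0}.
\]
Together with Lemma~\ref{lem:chain}, this shows that
\[
|v|^2+\rho^{-1}N_w(v)^2\le C\big(F_m(w+v)+S_m\big).
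\]
Insert this in Lemma~\ref{lem:step}, whose $\kappa$ is now $0$, and use $|\ip{\zeta_m}v|\le\gamma|v|^2+|\zeta_m|^2/\gamma$:
\[
W_m\ge W_{m-1}-\log\Lambda_m+(1-C\gamma)F_m(w+v)-C\gamma S_m-|\zeta_m|^2/\gamma.
\]
For small $\gamma$ the term containing $F_m$ is nonnegative. Summing gives
\begin{equation}\label{eq:path}
W_n\ge W_1-\sum_{m=2}^n\log\Lambda_m-C\gamma t.
\end{equation}
By Lemma~\ref{lem:prob}(a), $\sum_{m=2}^nh_m^2\le2B+2C_2t+t$. Therefore
\[
\sum_{m=2}^{n+1}J_m(u_m)\le3(2B+2C_2t+t)+C_2t=\Gamma.
\]
By induction on $n$, \eqref{eq:path} holds for every $n$.

Now $W_n\le-\ip a{\hw_n}$. At the minimizer $u$ of $F_1+G$, Lemma~\ref{lem:geometry}(a) gives $F_1(u)\ge|u|^2/(2+C\gamma)$, so $-W_1\le|a|^2/2+C\gamma t$. Thus, on $\mathcal G\cap\mathcal G_a$,
\[
e^{\ip a{\hw_n}}\le e^{|a|^2/2+C\gamma t}\prod_{m=2}^n\Lambda_m.
\]
The product has mean $1$. The event $\mathcal G\setminus\mathcal G_a$ contributes at most $e^{2C_1^2t}\cdot3e^{-B}=3e^{-t}$. This proves \eqref{eq:mgf}.

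\paragraph{Step 3: moments.}
Since $\gamma t=d\epsilon^{2/5}$ and $e^{-t}\le C\epsilon$, \eqref{eq:mgf} gives
\[
\E\big[e^{\ip a{\hw_n}}\mid\mathcal G\big]\le e^{|a|^2/2+\omega},\qquad\omega=Cd\epsilon^{2/5}.
\]
Jensen's inequality with $a=\E[\hw_n\mid\mathcal G]$ yields $|\E[\hw_n\mid\mathcal G]|^2\le2\omega$. Averaging instead over $a\sim\mathcal N(0,\alpha I)$, with $\alpha=\epsilon^{1/5}$, yields $\E[e^{\alpha|\hw_n|^2/2}\mid\mathcal G]\le(1-\alpha)^{-d/2}e^\omega$. By Jensen's inequality again,
\[
\E[|\hw_n|^2\mid\mathcal G]\le d(1+\alpha)+2\omega/\alpha\le(1+C\epsilon^{1/5})d.
\]
Integrating the tail bound of Theorem~\ref{thm:global} and using \eqref{eq:distance} gives, in the original coordinates,
\begin{equation}\label{eq:fourth}
\E\sup_n|\hw_n-\hw_1|_H^4\le Cd^2.
\end{equation}
By Cauchy--Schwarz, $\mathcal G^c$ therefore contributes at most $C\sqrt{\epsilon d}$ to the norm of the mean and $Cd\sqrt\epsilon$ to the second moment. Hence $|\E\hw_n|\le C\epsilon^{1/5}\sqrt d$ and $\E|\hw_n|^2\le(1+C\epsilon^{1/5})d$. Expand $|\hw_n-w^*|^2$ and use $2\sqrt d\,|w^*|\le d+|w^*|^2$. \qed

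\subsection{Proof of Corollary~\ref{cor:test}}

The second and third derivatives of $\mathcal R$ are expected sums of $K$ central moments of the features. Hence
\begin{equation}\label{eq:risk}
\mathcal R(w)\le KR^2|w-w^*|^2,\qquad\Big|\mathcal R(w)-\frac12|w-w^*|_{I_*}^2\Big|\le KR^3|w-w^*|^3.
\end{equation}

(a) We have $\rho^2\le K^2R^2/\lambda$ and $F_1(w)\ge\frac\lambda2|w-\hw_1|^2$. So Theorem~\ref{thm:global} gives, for all real data and all strategies,
\begin{equation}\label{eq:crude}
\E\Big[\sup_n|\hw_n-\hw_1|^2\Bigm|\text{real data}\Big]\le\frac{Cd}\lambda\log\Big(2+\frac{K^2R^2d}\lambda\Big).
\end{equation}
The first-order condition gives $|\hw_1|\le KRT/\lambda$. Now use \eqref{eq:risk}.

(b) In this part, asymptotic notation may depend on the fixed model. The score of one real pair at $w^*$ is bounded, with mean $0$ and covariance $I_*$. The Hessian of its loss is bounded, with mean $I_*$. Let $\mathcal A$ be the event that $\nabla\ell_1(w^*)$ and $\nabla^2\ell_1(w^*)-TI_*$ both have norm at most $T^{0.6}$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)$ decays faster than any power of $T$. By \eqref{eq:crude} and the bound on $|\hw_1|$, the event $\mathcal A^c$ contributes $o(1/T)$ to $\Et(\hw_n)$, uniformly over $n$ and strategies.

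On $\mathcal A$, Lemma~\ref{lem:geometry}(a) shows that $\nabla^2L_1=T(I_*+o(1))$ on any shrinking neighborhood of $w^*$. Thus, uniformly on $\mathcal A$,
\[
\hw_1-w^*=-T^{-1}(I_*^{-1}+o(1))\nabla L_1(w^*)=O(T^{-0.4}),\qquad H=T(I_*+o(1)),\qquad\rho^2=O(1/T).
\]
It follows that $\E[|\hw_1-w^*|_H^2\mathbf 1_{\mathcal A}]\to d$. Theorem~\ref{thm:two} gives $\E[|\hw_n-w^*|_H^2\mathbf 1_{\mathcal A}]\le2d+o(1)$, and \eqref{eq:fourth} gives $\E[|\hw_n-w^*|^3\mathbf 1_{\mathcal A}]=O(T^{-1.2})$. Both bounds are uniform over $n$ and strategies. By \eqref{eq:risk}, $\Et(\hw_1)\sim d/(2T)$, and the upper limit in (b) is at most $2$.

For the lower limit, fix $n$ and $\alpha>0$, and draw $\lceil\alpha T\rceil$ independent prompts from $\nu$ at each generation. Suppose inductively that $\hw_j-w^*=O_P(T^{-1/2})$ for all $j<m$. By the law of large numbers and Lemma~\ref{lem:geometry}(a), $T^{-1}\nabla^2L_m\to(1+(m-1)\alpha)I_*$ in probability, uniformly on shrinking neighborhoods of $w^*$. Given the past, $\nabla L_m(\hw_{m-1})=\nabla\ell_m(\hw_{m-1})$ is a sum of bounded, centered, i.i.d.\ vectors whose covariance tends to $I_*$. After division by $\sqrt T$, its conditional law tends in probability to $\mathcal N(0,\alpha I_*)$. Hence
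\[
\sqrt T(\hw_m-\hw_{m-1})=-\frac{I_*^{-1}\nabla\ell_m(\hw_{m-1})}{(1+(m-1)\alpha)\sqrt T}+o_P(1).
\]
This completes the induction, and shows that the increments are asymptotically independent and Gaussian. So $\sqrt T(\hw_n-w^*)$ converges in law to $\mathcal N(0,\beta I_*^{-1})$, where
\[
\beta=1+\sum_{j=1}^{n-1}\frac\alpha{(1+j\alpha)^2}.
\]
For $\alpha=1$ this is the constant in \eqref{eq:source} and in \citet{dey}. By Fatou's lemma, the lower limit in (b) is at least $\beta$. Let $n\to\infty$ and then $\alpha\to0$, so that $\beta\to2$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

\paragraph{Step 1: the good event.}
For $k\ge1$, put
\[
\kappa_k=2^kd,\qquad B_k=t+d\log(3r)+2dk,\qquad\Gamma_k=250r^2B_k.
\]
Note that $B_k\ge2d$ and $B_{k+j}\le(1+j)B_k$. Let $\mathcal N_k$ be a $2^{-k/2}$-net of the ball $\{\|z-\hw_1\|\le r\}$, contained in that ball, with at most $(3r2^{k/2})^d$ points.

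For each $k$ and each $z\in\mathcal N_k$, take $G(u)=\frac{\kappa_k}2\|u-z\|^2$, and define $u_m,U_m,W_m$ as in Lemma~\ref{lem:step}. Let $\tau$ be the first $m\ge2$ with $U_m>3B_k$, or $\infty$ if there is none. Both $u_m$ and $U_m$ are predictable. Apply both parts of Lemma~\ref{lem:prob} to $(u_m)$, with $B_k$ and $\Gamma_k$. Apply part (a) also to the sequence that equals $\hw_{m-1}$ for $m<\tau$ and $u_m$ for $m\ge\tau$. This bounds the sums that start at $\tau$. The total failure probability is at most
\[
4\sum_{k\ge1}|\mathcal N_k|e^{-B_k}\le4e^{-t}\sum_{k\ge1}(\sqrt2/e^2)^{dk}\le e^{-t}.
\]
Fix an outcome on which nothing fails, and an $n\ge2$ as in the statement. The rest of the proof is deterministic.

\paragraph{Step 2: the induction hypothesis.}
Let $z_k\in\mathcal N_k$ be nearest to $\hw_n$, so that $\kappa_k\|z_k-\hw_n\|^2\le d$. Define
\[
V_k=\max_{2\le m\le n}(F_{m-1}+J_m)^{\kappa_k}(z_k).
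\]
Let $C_0$ be a large absolute constant, and let $k_0$ be the least $k\ge1$ with
\begin{equation}\label{eq:scale}
\kappa_k\ge C_0r^3B_k.
\end{equation}
Since $B_{k+1}\le2B_k$, \eqref{eq:scale} holds for all $k\ge k_0$. Also $k_0\le C(1+\log r+t/d)$, so $B_{k_0}\le C(d\log(2r)+t)$. We prove that, for all $k\ge k_0$,
\begin{equation}\label{eq:induction}
F_1^{\kappa_k}(z_k)+\frac12Q_n(\kappa_k)\le3B_k,\qquad V_k\le18rB_k.
\end{equation}
For our fixed outcome and $n$, both left sides are bounded in $k$, because $f^\kappa\le f$ and $f^{\kappa_k}(z_k)\le f(\hw_n)+d/2$. So \eqref{eq:induction} holds for all large $k$. It remains to deduce it for a given $k\ge k_0$ from its truth at all larger indices. Write $\kappa,B,\Gamma,z$ for the quantities at level $k$, and use the auxiliary sequence attached to $(k,z_k)$.

\paragraph{Step 3: bounds inherited from stronger penalties.}
By \eqref{eq:envelope}, $V_k\le V_{k+1}+3d\le38rB$. We have $W_m\le V_k$ for $m<n$, since $J_{m+1}\ge0$, and we have $W_n\le d/2$. Thus, for $2\le m\le n$,
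\begin{equation}\label{eq:apriori}
U_m+J_m(u_m)\le38rB,\qquad W_m\le38rB.
\end{equation}
By \eqref{eq:scale}, both $u_m$ and the minimizer of $F_m+G$ lie within distance $1/2$ of $z$. So Lemma~\ref{lem:step} applies. Moreover $\|u_m-\hw_{m-1}\|\le3r$, and Lemma~\ref{lem:geometry}(b) gives
\begin{equation}\label{eq:Jh}
J_m(u_m)\le5rh_m^2.
\end{equation}
Lemma~\ref{lem:chain} applies too, because $F_m^\kappa(\hw_{m-1})\le Q_n(\kappa_{k+1})\le12B\le\kappa/2$. Write $S_m$ for its sum $S$ at $F=F_m$ and $w=\hw_{m-1}$. The induction hypothesis gives
\[
\sum_{m=2}^nS_m=\sum_{j\ge1}2^{-j/4}Q_n(\kappa_{k+j})\le6B\sum_{j\ge1}(1+j)2^{-j/4}\le240B.
\]

\paragraph{Step 4: summing over generations.}
Let $n'\in\{1,\dots,n\}$ be the largest index with $\sum_{m=2}^{n'}J_m(u_m)\le\Gamma$. Then $\sum_{m=2}^{n'}\|\zeta_m\|_*^2\le2250r^2B^2$. By \eqref{eq:apriori}, $\|\nabla G(u_m)\|_*=\sqrt{2\kappa G(u_m)}\le\sqrt{76\kappa rB}$. Put $\eta=10^{-5}$. If $C_0$ is large enough, then for $2\le m\le n'$,
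\[
A_m\le3r\big(48rB+\sqrt{76\kappa rB}\big)\le\eta^2\kappa.
\]
With $w,v$ as in Lemma~\ref{lem:step}, let $\Phi=F_m(w+v)+\frac\kappa2\|v\|^2\ge F_m^\kappa(w)$. The three error terms in that lemma satisfy
\[
|\ip{\zeta_m}v|\le\frac\Phi4+\frac{2\|\zeta_m\|_*^2}\kappa,\qquad3\sqrt{A_m}N_w(v)^2\le12\eta\Phi+90\eta S_m,\qquad9A_m\|v\|^2\le18\eta^2\Phi.
\]
Consequently
\[
W_m\ge U_m-\log\Lambda_m+\frac12F_m^\kappa(\hw_{m-1})-e_m,\qquad e_m=90\eta S_m+\frac{2\|\zeta_m\|_*^2}\kappa.
\]
Here $\sum_{m=2}^{n'}e_m\le0.216B+4500B/C_0\le B/2$. Sum these inequalities, using $U_{m+1}\ge W_m$ and the likelihood ratio bounds of Step 1. For each starting index $j\in\{2,\tau\}$ with $j\le n'$, we get
\begin{equation}\label{eq:sum}
U_j+\sum_{m=j}^{n'}\Big(h_m^2+\frac12F_m^\kappa(\hw_{m-1})\Big)\le W_{n'}+\frac52B.
\end{equation}
If $n'<n$, then \eqref{eq:apriori}, \eqref{eq:Jh} and \eqref{eq:sum} give
\[
\sum_{m=2}^{n'+1}J_m(u_m)\le5r\Big(38rB+\frac52B\Big)+38rB<\Gamma.
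\]
This contradicts the maximality of $n'$. So $n'=n$, and the right side of \eqref{eq:sum} is at most $d/2+5B/2\le3B$.

If $\tau\le n$, then \eqref{eq:sum} with $j=\tau$ contradicts $U_\tau>3B$. Hence $U_m\le3B$ for all $m\le n$. Taking $j=2$ and using $U_2\ge F_1^\kappa(z)$ gives the first half of \eqref{eq:induction}. It also gives $h_m^2\le3B$. Therefore
\[
V_k=\max_{2\le m\le n}\big(U_m+J_m(u_m)\big)\le3B+15rB\le18rB,
\]
which completes the induction.

\paragraph{Step 5: removing the penalty.}
The stated bound on $Q_n$ follows from \eqref{eq:induction} for $k\ge k_0$, and from monotonicity for $k<k_0$. Now take $k=k_0$. By \eqref{eq:induction}, some $u$ satisfies $F_1(u)+\frac\kappa2\|u-z\|^2\le3B$. The vector $v=\hw_n-u$ then has $\kappa\|v\|^2\le12B+2d\le13B$. So $\|v\|\le1$ and $|v|_H^2\le d\|v\|^2\le13B$. Apply \eqref{eq:triangle} to $L_1$ at $w=\hw_1$:
\[
F_1(\hw_n)\le5F_1(u)+3|v|_H^2\le54B_{k_0}\le C(d\log(2r)+t).\tag*{\qed}
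\]

\section{Prompts That Force Model Collapse}
\label{app:lower}

\begin{lemma}\label{lem:push}
Let $F$ be a strongly convex function on $\R^4$, with a $\beta$-Lipschitz gradient and minimizer $w_0$. For every $\theta\ge1$ there is a prompt $x$, with $K=1$ and feature diameter at most $6\sqrt\beta e^{5\theta}$, that has the following property. With probability at least $1/3$ over $y\sim p_{w_0}(\cdot\mid x)$, the minimizer of $F(w)-\log p_w(y\mid x)$ is at distance at least $c\sqrt{\theta/\beta}$ from $w_0$.
\end{lemma}

\begin{proof}
Put $a=\sqrt{\beta\theta}$ and $b=ae^{4\theta}$. Let $f_1,\dots,f_q$ be equally spaced unit vectors in $\R^2$. For each pair $(i,j)$, create three tokens, with features
\[
(2bf_i,0),\qquad(0,2bf_j),\qquad(a+b)(f_i,f_j).
\]
The diameter is at most $6b\le6\sqrt\beta e^{5\theta}$. With base weights $e^{-\ip{w_0}\phi}$, all tokens are equally likely at $w_0$.

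Let $M(z)=q^{-1}\sum_ie^{\ip z{f_i}}$. As $q\to\infty$, $M(z)$ converges locally uniformly to the Bessel function $I_0(|z|)\asymp e^{|z|}/\sqrt{1+|z|}$. Choose $q$ so large that $M(z)/\sqrt{M(2z)}\le C(1+|z|)^{-1/4}$ whenever $|z|\le b\theta/a$. Let $v=(v_1,v_2)\in\R^2\times\R^2$ satisfy $|v|\le\theta/a$. At $w_0+v$, the odds of a token of the third type are
\[
\frac{M((a+b)v_1)\,M((a+b)v_2)}{M(2bv_1)+M(2bv_2)}\le C\prod_{l=1}^2\frac{e^{a|v_l|}}{(1+b|v_l|)^{1/4}},
\]
by the AM--GM inequality in the denominator. Each factor is at most $e$ if $a|v_l|\le1$, and at most $1$ if $1\le a|v_l|\le\theta$. So the first two types together have probability at least an absolute constant $c_1\in(0,1)$.

With probability $1/3$, the sampled token $y$ is of the third type. The new minimizer $w_0+v$ satisfies $\nabla F(w_0+v)=\phi(y)-\E_{w_0+v}\phi$. In the norm $|z_1|+|z_2|$, features of the third type have length $2a+2b$, and the others have length $2b$. Hence, if $|v|\le\theta/a$, the gradient has length at least $2c_1a$ in that norm, and so $\beta|v|\ge c_1a$. In all cases $|v|\ge\min(\theta/a,c_1a/\beta)=c_1\sqrt{\theta/\beta}$.
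\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Write $T_0=T/d$. The hypotheses make $T_0\ge\log R$ large. Split the coordinates into $d/4$ blocks of four. The loss $L_1$ separates over coordinates, and its Hessian is at most $(T_0/4+1)I\preceq T_0I$. Apply Lemma~\ref{lem:push} in each block, with $\beta=T_0\le R$ and $\theta=\frac1{20}\log R$. The feature diameter is at most $6R^{3/4}\le R$. The loss $L_2$ separates over blocks. So, given the real data, each block moves by at least $c\sqrt{\log R/T_0}$ with probability at least $1/3$.

Let $\bar y_j$ be the mean of the real $\pm1$ labels at prompt $j$. The first-order condition gives $|\tanh(\hw_{1,j}/2)|\le|\bar y_j|$. By Chebyshev's inequality, with probability at least $5/9$ all four coordinates of a given block have $|\bar y_j|\le3/\sqrt{T_0}$. That block of $\hw_1$ then has norm at most $18/\sqrt{T_0}$, and within distance $1$ of it the block Hessian of $L_1$ is at least $cT_0I$.

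Both events hold with probability at least $5/27$. Since $\log R\le T_0$, the block then contributes at least $c\log R$ to $F_1(\hw_2)$. Since $R$ is large, the block of $\hw_2$ also has norm at least $c\sqrt{\log R/T_0}$. As $\mathcal R(w)=d^{-1}\sum_j\log\cosh(w_j/2)$, it contributes at least $c\log R/T$ to $\mathcal R(\hw_2)$. Sum over the blocks.

(b) Use prompts supported on the first block only. At generation $n$, the part of $L_{n-1}$ in that block is strongly convex, and its gradient has a finite Lipschitz constant that the strategy knows. Since $\mathcal R$ is coercive, the strategy can choose $\theta$ so large that the displacement in Lemma~\ref{lem:push} forces $\mathcal R(\hw_n)\ge3|\alpha_n|$. This happens with conditional probability at least $1/3$.
\end{proof}

\end{document}
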